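\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}
\newtheorem{tm}{{\sc Theorem}}
\newtheorem{lm}{{\sc Lemma}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{df}{{\sc Definition}}
\theoremstyle{definition}
\newtheorem{example}{{\sc Example}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\large\bf A Cutoff Characterization of Reduced-Form Auctions\\ under Positive Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each player in a game of chance holds a belief that she will win. \citet{LA23} characterized the feasible joint distributions of these beliefs by one Border inequality for each profile of Borel sets. For independent beliefs, cutoff sets suffice and the game can be a dominant-strategy auction. We show that both conclusions hold under positive regression dependence, and in particular under affiliation. For any such prior on one-dimensional types, a nondecreasing interim allocation of one object is a reduced form if and only if it passes the cutoff tests, and it is then the reduced form of a dominant-strategy auction. Among finite priors with full support, affiliation is exactly the condition under which either conclusion survives conditioning on every product set. The dominant-strategy conclusion extends to a polytope of outcomes, for all positively dependent priors, if and only if the agents are substitutes along every edge. We also determine which bivariate Gaussian, Clayton, Farlie--Gumbel--Morgenstern and Ali--Mikhail--Haq copulas are feasible beliefs.
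\end{abstract}

\section{Introduction}

Several players look at their hands, and each writes down her chance of winning. An observer who knows the joint distribution of these numbers wants to decide whether some game could have produced them. One check is immediate. Fix a cutoff for each player, and call her a pessimist if her number does not exceed it. Whenever all players are pessimists, a pessimist wins. The pessimists' own forecasts must therefore account for at least that many wins. When are these cutoff tests the only ones that the observer needs?

\citet{LA23} shows that they are enough for independent beliefs, and that the game can then be taken to be a dominant-strategy auction. For correlated beliefs his characterization ranges over all profiles of Borel sets. He uses cutoffs only as a necessary condition, and finds that they exclude many positively correlated distributions. We show that under positive regression dependence they are the only obstruction. Here positive regression dependence means that a player with a higher type faces stochastically higher opponents. It is implied by affiliation \citep{MW82}.

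The result rests on a theorem about reduced forms with a given prior. Two basic facts of auction theory are usually tied to independence. For monotone interim allocations, Border's inequalities need to be checked only on cutoff sets \citep{BO91,CKM13}. And every monotone reduced form is the reduced form of a dominant-strategy auction \citep{MV10,GGKMS13}. We prove both for every positively regression dependent prior on one-dimensional types. The number of agents is arbitrary, and the prior may be asymmetric, atomic or singular. We also show that the worst cutoff violation is exactly half the $L^1$ distance to the set of reduced forms.

Two converses delimit the theorem. Among finite priors with full support, either fact holds conditionally on every product set if and only if the prior is affiliated. Among polytopes of outcomes, the dominant-strategy fact holds for all positively dependent priors if and only if no edge increases the allocations of two agents at once. If instead no edge benefits one agent at the expense of another, the fact holds under negative dependence.

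Finally, we use the theorem to find exact limits on the correlation of beliefs. For symmetric, positively dependent beliefs with a continuous marginal, feasibility is a majorization condition that involves only the diagonal of the copula. For two agents with uniform marginals, independence is the only feasible positively dependent distribution, while every negatively affiliated density is feasible.

Section 2 gives the model and the main results. Section 3 treats general outcome sets, and Section 4 the converses. Section 5 concerns copulas, and Section 6 reviews related work. The longer proofs are in the Appendix.

\section{A Poker Game with Dependent Hands}

The agents are $N=\{1,\dots,n\}$, with $n\ge2$. A game consists of a prior $\mu$ on a product $T$ of type spaces and an outcome function $a:T\to\Delta(N)$. The \emph{reduced form} of $a$ is
\[
Q^a_i(t_i)=\E[a_i(t)\mid t_i],\qquad i\in N,
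\]
and $x_i=Q_i^a(t_i)$ is agent $i$'s belief that she wins. A distribution $\nu$ on $[0,1]^n$, with marginals $\nu_i$, is \emph{feasible} if it is the law of $(x_1,\dots,x_n)$ in some game. By \citet[Theorem 1 and Section 2.2]{LA23}, $\nu$ is feasible if and only if
\begin{equation}\label{mart}
\sum_{i\in N}\int x_i\,d\nu_i=1
\end{equation}
and
\begin{equation}\label{border}
\sum_{i\in N}\int_{B_i}x_i\,d\nu_i\ \ge\ \nu(B_1\times\dots\times B_n)\qquad\text{for all Borel }B_i\subseteq[0,1].
\end{equation}

From now on, a given prior is a Borel probability measure on $T=[0,1]^n$, with marginals $\mu_i$. Outcome functions are defined at every profile and are measurable for the completion of $\mu$. Reduced forms are identified when they agree almost everywhere. We call $Q=(Q_1,\dots,Q_n)$ \emph{nondecreasing} if each $Q_i$ is nondecreasing. We call $a$ \emph{dominant strategy incentive compatible} (DIC) if $a_i(t_i,t_{-i})$ is nondecreasing in $t_i$ for every $i$ and every $t_{-i}$. With private values and quasilinear utility, this is the usual condition for the existence of transfers that make truthful reporting dominant.

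\begin{df}\label{dep}
A distribution on $[0,1]^n$ is \emph{positively dependent} if, for every $i$ and every bounded Borel function $g$ that is nondecreasing in all coordinates, $\E[g(t)\mid t_i]$ has a nondecreasing version. It is \emph{negatively dependent} if the same holds for every bounded Borel $g$ that is nondecreasing in $t_i$ and nonincreasing in $t_{-i}$.
\end{df}

These are the standard notions of regression dependence \citep{LE66,BSS85}. They hold when the conditional law of $t_{-i}$ rises, respectively falls, with $t_i$ in first-order stochastic dominance. Independent distributions have both properties. A density or probability mass function $f$ is \emph{affiliated} if $f(t\vee t')f(t\wedge t')\ge f(t)f(t')$ for all $t,t'$. Affiliated distributions are positively dependent \citep[Theorem 5]{MW82}.

\subsection{Main Result}

\begin{tm}\label{main}
Let $\nu\in\Delta([0,1]^n)$ be positively dependent. The following are equivalent.
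\begin{enumerate}
\item[(i)] $\nu$ is feasible.
\item[(ii)] $\nu$ satisfies \eqref{mart} and, for every $s\in[0,1]^n$,
\begin{equation}\label{cut}
\sum_{i\in N}\int_{[0,s_i]}x_i\,d\nu_i\ \ge\ \nu(x_1\le s_1,\dots,x_n\le s_n).
\end{equation}
\item[(iii)] Under the prior $\nu$, some DIC outcome function makes each agent's belief equal to her type.
\end{enumerate}
\end{tm}

The proof does not use Border's theorem. It uses a decomposition that applies to every nondecreasing $Q$, whether or not $Q$ is a reduced form.

\begin{lm}\label{dec}
Let $\mu$ be positively dependent, and let $Q$ be bounded and nondecreasing. There are a Borel DIC outcome function $a$ and bounded nondecreasing functions $r_i:[0,1]\to\R$ such that, almost surely,
\begin{enumerate}
\item[(a)] $Q_i(t_i)=Q_i^a(t_i)+r_i(t_i)$ for every $i$;
\item[(b)] $a_i(t)>0$ only if $r_i(t_i)=\max_j r_j(t_j)$.
\end{enumerate}
If $\mu$ is exchangeable and the $Q_i$ coincide, the $r_i$ can be chosen to coincide.
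\end{lm}

Thus $r_i$ is the amount by which agent $i$ falls short of her target, and the object always goes to an agent with the largest shortfall. The lemma is proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (iii) implies (i). Under (i), the left side of \eqref{cut} is the probability that the winner's belief is at most her cutoff. This gives \eqref{cut}, and the case $s=(1,\dots,1)$ gives \eqref{mart}.

Assume (ii). Apply Lemma \ref{dec} with $\mu=\nu$ and $Q_i(t_i)=t_i$, and put $B_i=\{r_i<0\}$. By (b), almost surely the winner has a negative shortfall if and only if every agent does. Hence $\sum_i\int_{B_i}Q_i^a\,d\mu_i=\mu(\prod_iB_i)$, and (a) yields
\begin{equation}\label{ident}
\mu\Big(\prod_{i\in N}B_i\Big)-\sum_{i\in N}\int_{B_i}Q_i\,d\mu_i=\sum_{i\in N}\E[r_i^-],
\end{equation}
where $r_i^-=\max\{-r_i,0\}$. If some $B_i$ is empty, the left side is at most zero. Otherwise, since $r_i$ is nondecreasing, each $B_i$ is an increasing union of intervals $[0,s_i]$, and the left side is at most zero by \eqref{cut}. So every $r_i$ is nonnegative almost surely. By \eqref{mart} and (a), $\sum_i\E[r_i]=0$. Therefore $r=0$ almost surely, which is (iii).
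\end{proof}

\subsection{Interpretations of Theorem \ref{main}}

\noindent{\bf 1. Scores.} Suppose that a designer gives each type a score, adds noise, and lets the highest total win. She tunes the scores until each type wins with its target probability. If the opponents' scores are monotone, a higher type of agent $i$ has two reasons to need a higher score. Its target is higher, and by positive dependence its opponents are stronger. The tuning therefore preserves monotonicity, and monotone scores give a DIC auction. The Appendix turns this tuning into a contraction.

\medskip
\noindent{\bf 2. Hidden disagreement.} Commonly known beliefs must sum to one \citep[Theorem 2]{LA23}. For a general $\nu$, a violation of this rule can lie in the middle of the belief space, where no cutoff detects it. Under positive dependence every violation is detected by some cutoff. The weaker notion of positive quadrant dependence, $\nu(x\le s)\ge\prod_i\nu_i([0,s_i])$, does not have this effect.

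\begin{example}
Two agents have beliefs in $\{0.40,0.45,0.65\}$. The following matrices give the joint probabilities, the right side of \eqref{cut}, and the left side of \eqref{cut}:
\[
\frac19\begin{pmatrix}2&0&1\\0&3&0\\1&0&2\end{pmatrix},\qquad
\frac19\begin{pmatrix}2&2&3\\2&5&6\\3&6&9\end{pmatrix},\qquad
\frac19\begin{pmatrix}2.4&3.75&5.7\\3.75&5.1&7.05\\5.7&7.05&9\end{pmatrix}.
\]
Entry $(k,l)$ of the second matrix is at least $kl/9$, so $\nu$ is positively quadrant dependent. It satisfies \eqref{mart} and \eqref{cut}. But the beliefs $(0.45,0.45)$ are common knowledge when they occur, and \eqref{border} fails for $B_1=B_2=\{0.45\}$.
\end{example}

\subsection{Cutoff tests with a given prior}

An \emph{interim allocation} for $\mu$ is a profile of Borel functions $Q_i:[0,1]\to[0,1]$ with $\sum_i\E[Q_i]=1$. Its violation of Border's inequality on a product $B=\prod_iB_i$ of Borel sets is
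\[
D(B)=\mu(B)-\sum_{i\in N}\int_{B_i}Q_i\,d\mu_i .
\]
Write $[0,s]=\prod_i[0,s_i]$. We say that $Q$ \emph{passes the cutoff tests} if $D([0,s])\le0$ for all $s\in[0,1]^n$.

\begin{tm}\label{fixed}
Let $\mu$ be positively dependent, and let $Q$ be a nondecreasing interim allocation. Then
\begin{equation}\label{dist}
\sup_{s\in[0,1]^n}D([0,s])=\max_BD(B)=\frac12\min_a\sum_{i\in N}\E\,|Q_i-Q_i^a|.
\end{equation}
The minimum is over all outcome functions and is attained by a DIC one. In particular, $Q$ is a reduced form if and only if it passes the cutoff tests, and it is then the reduced form of a DIC outcome function. If $\mu$ is exchangeable and the $Q_i$ coincide, the supremum can be restricted to $s_1=\dots=s_n$.
\end{tm}

\begin{proof}
For every $a$ and $B$ we have $\mu(B)\le\sum_i\int_{B_i}Q_i^a\,d\mu_i$. Since $\sum_i\E[Q_i^a-Q_i]=0$,
\[
D(B)\le\sum_{i\in N}\int_{B_i}(Q_i^a-Q_i)\,d\mu_i\le\frac12\sum_{i\in N}\E\,|Q_i-Q_i^a|.
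\]
Take $a$ and $r$ from Lemma \ref{dec}, and put $B_i=\{r_i<0\}$. Identity \eqref{ident} used only (a) and (b), and it shows that both inequalities are now equalities. If some $B_i$ is empty, then $D(B)\le0=D(T)$. Otherwise $D(B)$ is a limit of values $D([0,s])$. This proves \eqref{dist}. In the symmetric case the sets $B_i$ coincide, so equal cutoffs suffice.
\end{proof}

When the prior has a density, the auction can be given a simple form. A \emph{monotone score rule} awards the object to the agent with the highest $g_i(t_i)$, where each $g_i$ is nondecreasing and ties go to the lowest index. Such a rule is deterministic and DIC.

\begin{prop}\label{lottery}
Let $\mu$ be positively dependent and have a Lebesgue density. Every nondecreasing reduced form is the reduced form of a lottery over monotone score rules, drawn independently of the types.
\end{prop}

\section{General outcome sets}

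We now let outcome functions take values in a polytope $P\subset\R^n$, with support function $h(z)=\max_{p\in P}\langle p,z\rangle$. Reduced forms and DIC are defined as before. For a profile of functions $c_i$, write $c(t)=(c_1(t_1),\dots,c_n(t_n))$.

\begin{df}
The agents are \emph{substitutes} in $P$ if every edge direction $d$ of $P$ satisfies $d_id_j\le0$ for all $i\ne j$. They are \emph{complements} if every edge direction satisfies $d_id_j\ge0$ for all $i\neq j$. The pair $(P,\mu)$ is \emph{aligned} if the agents are substitutes and $\mu$ is positively dependent, or if they are complements and $\mu$ is negatively dependent.
\end{df}

The edge directions of $\Delta(N)$ are $e_i-e_j$, so bidders for one object are substitutes. Lemma \ref{dec} has the following general form.

\begin{lm}\label{gdec}
Let $(P,\mu)$ be aligned, and let $Q$ be bounded and nondecreasing. There are a DIC outcome function $a:T\to P$ and a bounded nondecreasing $r$ such that $Q=Q^a+r$ and $\langle a(t),r(t)\rangle=h(r(t))$ almost surely.
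\end{lm}

\begin{tm}\label{general}
Let $(P,\mu)$ be aligned, and let $Q$ be bounded and nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(i)] $Q$ is the reduced form of an outcome function with values in $P$.
\item[(ii)] $\E\langle Q(t),c(t)\rangle\le\E\,h(c(t))$ for every bounded nondecreasing $c$.
\item[(iii)] $Q$ is the reduced form of a DIC outcome function with values in $P$.
\end{enumerate}
\end{tm}

\begin{proof}
Clearly (iii) implies (i). If $Q=Q^a$, then $\E\langle Q,c\rangle=\E\langle a,c\rangle\le\E\,h(c)$, which is (ii). Assume (ii), and take $a$ and $r$ from Lemma \ref{gdec}. Then
\[
\E|r(t)|^2=\E\langle Q,r\rangle-\E\langle a,r\rangle=\E\langle Q,r\rangle-\E\,h(r)\le0 .
\]
Hence $Q=Q^a$.
\end{proof}

\noindent Remark 1. Suppose that exactly $k$ agents win, so that $P=\{p\in[0,1]^n:\sum_ip_i=k\}$. The agents are substitutes. Under a positively dependent prior, a bounded nondecreasing $Q$ with $\sum_i\E[Q_i]=k$ is a DIC reduced form if and only if
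\[
\sum_{i\in N}\int_{U_i}Q_i\,d\mu_i\le\E\min\big\{k,\ \#\{i:t_i\in U_i\}\big\}
\]
for all upper intervals $U_i$, possibly empty. Necessity is clear. For sufficiency take $U_i=\{r_i>0\}$ in Lemma \ref{gdec}. Then $Q^a$ satisfies the inequality with equality, so $\sum_i\E[r_i^+]\le0$. Since $\sum_i\E[r_i]=0$, we get $r=0$.

\medskip
\noindent Remark 2. In the general model of \citet{LA23}, agent $i$ forms a belief about an event $A_i$ in a finite state space. Let $P$ be the convex hull of the vectors $(\mathbf 1_{A_i}(\omega))_{i\in N}$. By conditioning on the profile of beliefs, one sees that $\nu$ is feasible for some prior on the states exactly when the identity is a reduced form for $(P,\nu)$. Theorem \ref{general} then applies whenever $(P,\nu)$ is aligned. For a common event, the agents are complements and $h(z)=(\sum_iz_i)^+$. Thus, for negatively dependent beliefs of any number of agents, the no-trade condition of \citet[Theorem 3]{ABST21} needs to be checked only for nondecreasing trading schemes.

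\section{Limits of BIC-DIC equivalence}

\citet{LA23} calls an outcome function Bayesian incentive compatible (BIC) if its reduced form is nondecreasing. Accordingly, we say that \emph{equivalence holds} for $(P,\mu)$ if every nondecreasing reduced form is the reduced form of a DIC outcome function. This is a statement about allocations and beliefs. With correlated types, transfers can be used for side bets \citep{CM88}, and we make no claim about interim utilities or revenue.

The statement also goes in one direction only. If agent 2 wins exactly when her type is high, and agent 1 wins otherwise, the rule is DIC. Yet agent 1's reduced form can be decreasing under positive dependence.

Theorem \ref{general} gives equivalence for aligned pairs. The next two theorems show how far its assumptions are needed. An \emph{announcement} is a nonempty product set $S=\prod_iS_i$ of type profiles, such as the public news that certain agents have cleared a reserve price. It changes the prior to $\mu(\cdot\mid S)$.

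\begin{tm}\label{aff}
Let $P=\Delta(N)$, and let $\mu$ have full support on a finite product set. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mu$ is affiliated.
\item[(ii)] After every announcement, every nondecreasing interim allocation that passes the cutoff tests is a reduced form.
\item[(iii)] After every announcement, equivalence holds.
\end{enumerate}
\end{tm}

\begin{tm}\label{sub}
Let $P$ be a polytope. Equivalence holds for $(P,\mu)$ for every positively dependent $\mu$ if and only if the agents are substitutes in $P$. If they are not, it fails for an affiliated prior supported on four profiles.
\end{tm}

Under independence, equivalence holds for auctions and public goods alike \citep{GGKMS13}. Theorem \ref{sub} shows that positive dependence separates the two.

\section{Exact bounds on the correlation of beliefs}

We return to games with one winner.

\subsection{Positive dependence}

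Let $\nu$ have continuous marginal distribution functions, with quantile functions $q_i$, and let $C$ be its copula.

\begin{corollary}\label{quant}
Suppose that $C$ is positively dependent. Then $\nu$ is feasible if and only if
\begin{equation}\label{qineq}
\sum_{i\in N}\int_0^{u_i}q_i(v)\,dv\ge C(u)\qquad\text{for all }u\in[0,1]^n,
\end{equation}
with equality at $u=(1,\dots,1)$. If, in addition, $C$ is exchangeable and $q_i=q$ for all $i$, the condition reduces to
\begin{equation}\label{maj}
n\int_0^uq(v)\,dv\ge\delta(u):=C(u,\dots,u)\qquad\text{for all }u\in[0,1],
\end{equation}
with equality at $u=1$.
\end{corollary}

\begin{proof}
Necessity follows from \eqref{mart} and from \eqref{cut} at $s_i=q_i(u_i)$. For sufficiency, apply Theorem \ref{fixed} with prior $C$ and $Q_i=q_i$.
\end{proof}

Condition \eqref{maj} compares the integrals of $q$ with those of $\delta'/n$, the reduced form of the game in which the highest hand wins and ties are split evenly. For $\delta(u)=u^n$ it is the majorization condition of \citet{HR15}. Within the class covered by the corollary, \eqref{qineq} also gives comparative statics. Feasibility is preserved when the copula decreases pointwise, and when a marginal undergoes a mean-preserving contraction.

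\begin{example}
Let $Z_1,Z_2$ be jointly normal, with standard marginals and correlation $\rho\in[0,1)$. Let $\Phi$ be the standard normal distribution function. The copula is affiliated, and
\[
\tfrac12\delta'(\Phi(z))=\Pr(Z_2\le z\mid Z_1=z)=\Phi(\kappa z),\qquad\kappa=\sqrt{\frac{1-\rho}{1+\rho}}.
\]
A common continuous marginal is therefore feasible with this copula exactly when it is a mean-preserving contraction of the law of $\Phi(\kappa Z_1)$. In particular, the beliefs $x_i=\Phi(bZ_i)$, with $b>0$, are feasible if and only if $b\le\kappa$, that is,
\[
\rho\le\frac{1-b^2}{1+b^2}.
\]
\end{example}

\subsection{Uniform marginals}

\citet[Section 5.2]{LA23} examines three classical families of bivariate copulas and finds that the cutoff tests hold exactly for nonpositive parameters. This leaves open whether the copulas with negative parameters are feasible. Theorem \ref{main} does not apply to them, and we use a different argument. A density $f$ is \emph{negatively affiliated} if $f(x,y)f(x',y')\le f(x,y')f(x',y)$ whenever $x<x'$ and $y<y'$.

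\begin{tm}\label{cop}
Let $\nu\in\Delta([0,1]^2)$ have uniform marginals.
\begin{enumerate}
\item[(a)] If $\nu$ is positively dependent, it is feasible if and only if it is independent.
\item[(b)] If $\nu$ has a negatively affiliated density, it is feasible.
\end{enumerate}
\end{tm}

\begin{proof}
(b) Let $A$ and $B$ be Borel sets of Lebesgue measures $\alpha$ and $\beta$. Draw $(X,Y)$ and $(X',Y')$ independently from $\nu$, and define
\[
V=\{X\in A,\,X'\notin A,\,Y\in B,\,Y'\notin B\},\quad
W=\{X\in A,\,X'\notin A,\,Y\notin B,\,Y'\in B\}.
\]
Then $\nu(A\times B)-\alpha\beta=\Pr(V)-\Pr(W)$. Exchanging $Y$ and $Y'$ maps $V\cap\{X<X',\,Y<Y'\}$ into $W$. This map preserves Lebesgue measure and does not lower the joint density. Hence
\begin{align*}
\nu(A\times B)-\alpha\beta
&\le\Pr(X\in A,\,X'\notin A,\,X'<X)+\Pr(Y\in B,\,Y'\notin B,\,Y'<Y)\\
&=\int_Ax\,dx-\frac{\alpha^2}2+\int_By\,dy-\frac{\beta^2}2 .
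\end{align*}
Since $2\alpha\beta\le\alpha^2+\beta^2$, this proves \eqref{border}. Condition \eqref{mart} holds because the marginals are uniform.

(a) Independence is feasible by (b). Conversely, let $\nu$ be feasible and positively dependent, with distribution function $C$, and fix $s\in(0,1)$. The function $u\mapsto C(u,s)-us$ is concave, because $\Pr(x_2\le s\mid x_1=u)$ is nonincreasing. It vanishes at $0$ and $1$, and by \eqref{cut} it is nonpositive at $u=s$. So it vanishes identically.
\end{proof}

\begin{corollary}\label{families}
A bivariate Gaussian, Farlie--Gumbel--Morgenstern, Ali--Mikhail--Haq or Clayton copula is a feasible distribution of beliefs if and only if its parameter is nonpositive.
\end{corollary}

Part of the Clayton family is not negatively affiliated. The proof in the Appendix gives an explicit game for that family.

\section{Relation to Literature}

Our question comes from \citet{LA23}, whose Theorems 5 and 6 give cutoff tests and DIC implementation for independent priors. The arXiv source file of that paper also contains an unfinished passage, suppressed in the compiled text, that proposes cutoff tests for DIC auctions with affiliated priors. It gives no proof that cutoffs suffice or that a DIC implementation exists.

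Reduced forms were characterized by \citet{BO91}, following \citet{MR84} and \citet{MA84}. \citet{CKM13} allow correlated types and capacity constraints, and reduce the inequalities to upper contour sets under independence. For two correlated beliefs, \eqref{border} is equivalent to the criterion of \citet{DDM95}. \citet{ZI20} derives a simpler necessary condition. \citet[Appendix D]{ABST21} show that it is not sufficient, and that testing all intervals is not sufficient either. Theorem \ref{main} identifies a standard class of distributions on which cutoffs are sufficient. After the change of variable $x_2\mapsto1-x_2$, Theorem \ref{cop}(b) says that every affiliated bivariate copula density is a feasible law of beliefs about a common event. For the uniform density this is due to \citet{GKRS91}.

The equivalence of Bayesian and dominant-strategy implementation is due to \citet{MV10} and \citet{GGKMS13}, the latter building on \citet{GKRS91}. It has been refined through extreme points by \citet{KMS21}, \citet{YY25} and \citet{AKS26}. The last paper implements every monotone reduced form by a lottery over score rules. These equivalence results all assume independent types. Proposition \ref{lottery} extends the lottery representation to positively dependent priors with a density; we do not extend the descriptions of extreme points. For correlated types, \citet{CM88} and \citet{KU15} obtain payoff results from transfers under spanning conditions. To our knowledge, neither the sufficiency of cutoffs nor the equivalence of reduced forms had been proved under affiliation.

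Several ingredients of our proof are familiar. Implementation by random scores appears in \citet{CDW12} and \citet{DKQ19}. \citet{GKRS91} select a monotone implementation by convex minimization. Reading a most violated constraint from the signs of a least-norm residual is the method of \citet{FU80}. Showing that a contraction preserves a closed set of monotone functions is standard in dynamic programming. The step that we add is that the adjustment of scores preserves monotonicity whenever the outcome set and the prior are aligned.

We do not know whether Theorem \ref{cop}(b) holds for every copula that is negatively dependent in the sense of Definition \ref{dep}.

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas \ref{dec} and \ref{gdec}}

We first prove Lemma \ref{gdec}. Step 4 supplies the additional claims of Lemma \ref{dec}.

\medskip
\noindent{\bf Step 1: noisy scores.} For almost every $z\in\R^n$, a unique vertex $v(z)$ maximizes $\langle p,z\rangle$ over $P$, and $\nabla h(z)=v(z)$. Let $\xi$ be a standard normal vector in $\R^n$, and put
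\[
\Psi(z)=\E\,h(z+\xi).
\]
Then $\Psi$ is smooth and convex, and $\nabla\Psi(z)=\E\,v(z+\xi)\in P$. Its Hessian is $\E[v(z+\xi)\xi^{\top}]$, which is bounded. Fix $L>0$ such that all eigenvalues of the Hessian lie in $[0,L]$ at every $z$. Convexity and Jensen's inequality give
\begin{equation}\label{near}
\langle\nabla\Psi(z),z\rangle\ge\Psi(z)-\Psi(0)\ge h(z)-\Psi(0).
\end{equation}

We claim that, for $i\ne j$, $\partial_i\Psi$ is nonincreasing in $z_j$ under substitutes and nondecreasing in $z_j$ under complements. The points $z$ whose maximizing face has dimension at least two lie in finitely many subspaces of codimension at least two. The points whose maximizing face is an edge with $d_j=0$ lie in finitely many hyperplanes parallel to $e_j$. Almost every line parallel to $e_j$ misses both sets. As $z_j$ increases along such a line, $v(z)$ is piecewise constant and jumps by edge vectors $d$ with $d_j>0$. At each jump, $d_i\le0$ under substitutes and $d_i\ge0$ under complements. Averaging over $\xi$ proves the claim.

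\medskip
\noindent{\bf Step 2: a contraction on monotone scores.} Let $H=\prod_iL^2(\mu_i)$, with norm $\|c\|^2=\E|c(t)|^2$. Choose $R$ such that $|Q_i(t_i)-p_i|\le R$ for all $i$, all $t_i$ and all $p\in P$. Fix $\eps>0$. Let $M\subset H$ consist of the profiles that have nondecreasing versions with $|c_i|\le R/\eps$. This set is nonempty. It is also closed: a convergent sequence has a subsequence that converges almost everywhere, and the pointwise upper limit of its nondecreasing versions is nondecreasing.

Put $G(z)=Lz-\nabla\Psi(z)$, and define
\[
(\Gamma c)_i(t_i)=\frac{Q_i(t_i)+\E[G_i(c(t))\mid t_i]}{L+\eps}.
\]
We check that $\Gamma$ maps $M$ into itself. Since $\partial_{ii}\Psi\le L$, the function $G_i$ is nondecreasing in $z_i$. By Step 1, it is nondecreasing in $z_{-i}$ under substitutes and nonincreasing in $z_{-i}$ under complements. For $c\in M$, the bounded function $t\mapsto G_i(c(t))$ has the same monotonicity in $t$. Because $(P,\mu)$ is aligned, Definition \ref{dep} shows that $\E[G_i(c(t))\mid t_i]$ has a nondecreasing version. As $Q_i$ is nondecreasing, so does $(\Gamma c)_i$. Moreover, almost everywhere,
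\[
|(\Gamma c)_i|\le\frac{LR/\eps+R}{L+\eps}=\frac R\eps ,
\]
and truncation makes this bound hold everywhere.

The Jacobian of $G$ is symmetric with eigenvalues in $[0,L]$, so $G$ is $L$-Lipschitz. Conditional expectation does not increase $L^2$ norms. Therefore
\[
\|\Gamma c-\Gamma c'\|^2\le\frac{\E|G(c(t))-G(c'(t))|^2}{(L+\eps)^2}\le\Big(\frac L{L+\eps}\Big)^2\|c-c'\|^2 .
\]
Thus $\Gamma$ has a fixed point $c^\eps\in M$. Fix nondecreasing versions bounded by $R/\eps$, and define
\[
a^\eps(t)=\nabla\Psi(c^\eps(t)),\qquad r^\eps=\eps c^\eps .
\]
The outcome function $a^\eps$ takes values in $P$, and it is DIC because $\Psi$ is convex. The fixed-point equation and \eqref{near} become
\begin{equation}\label{approx}
Q=Q^{a^\eps}+r^\eps,\qquad
\langle a^\eps(t),r^\eps(t)\rangle\ge h(r^\eps(t))-\eps\Psi(0).
\end{equation}

\medskip
\noindent{\bf Step 3: the limit.} The functions $r_i^\eps$ are nondecreasing and bounded by $R$. By Helly's selection theorem and weak compactness, there is a sequence $\eps\to0$ along which $r^\eps$ converges pointwise to a bounded nondecreasing $r$, and $a^\eps$ converges weakly in $L^2(\mu;\R^n)$ to some $\bar a$. By bounded convergence, $r^\eps\to r$ in $H$. Passing to the limit in \eqref{approx} gives
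\begin{equation}\label{limit}
Q=Q^{\bar a}+r,\qquad\E\langle\bar a(t),r(t)\rangle\ge\E\,h(r(t)).
\end{equation}

It remains to choose a version of $\bar a$ that is DIC at every profile, including those outside the support of $\mu$. By Mazur's lemma and passage to a subsequence, there are finite convex combinations $b^1,b^2,\dots$ of the functions $a^\eps$ that converge to $\bar a$ almost surely. Each $b^k$ is DIC and takes values in $P$. Let $a(t)$ be the limit of $b^k(t)$ along one fixed nonprincipal ultrafilter. Then $a$ takes values in $P$ and is DIC. It equals $\bar a$ almost surely, so it is measurable for the completion of $\mu$. Since $\langle a,r\rangle\le h(r)$ everywhere, \eqref{limit} forces equality almost surely. This proves Lemma \ref{gdec}.

\medskip
\noindent{\bf Step 4: one object.} For $P=\Delta(N)$ we have $h(z)=\max_iz_i$, so the equality just proved is part (b) of Lemma \ref{dec}. To obtain a Borel version without an ultrafilter, put
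\[
\Sigma_m(t)=\liminf_k\sum_{i\le m}b_i^k(t),\qquad a_m=\Sigma_m-\Sigma_{m-1},\qquad\Sigma_0=0 .
\]
This function takes values in $\Delta(N)$ and equals $\bar a$ almost surely. By Step 1, $b_i^k$ is nonincreasing in $t_m$ for $i\ne m$. Hence $\Sigma_{m-1}$ is nonincreasing in $t_m$. Since $\sum_{i\le m}b_i^k=1-\sum_{i>m}b_i^k$, the function $\Sigma_m$ is nondecreasing in $t_m$. So $a$ is DIC.

Finally, $\Psi$ is symmetric in this case. If $\mu$ is exchangeable and the $Q_i$ coincide, then $\Gamma$ preserves the closed subset of $M$ on which the $c_i$ coincide. The fixed point lies in this subset, and so the $r_i$ can be chosen to coincide. \qed

\subsection{Proof of Proposition \ref{lottery}}

Let $\mathcal G$ be the set of profiles of functions $g_i:[0,1]\to[0,1]$ such that $g_i(u')-g_i(u)\ge(u'-u)/n$ whenever $u<u'$. By Helly's theorem, $\mathcal G$ is compact in $L^1$ of Lebesgue measure $\ell$. Scores in $\mathcal G$ are strictly increasing and $\mu$ has a density, so ties have probability zero. By bounded convergence, the reduced form of the score rule is then a continuous function from $\mathcal G$ to $H$. The probability measures on $\mathcal G$ form a weakly compact set. Hence the reduced forms of lotteries over $\mathcal G$ form a closed convex set $K\subset H$.

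Now take any nondecreasing scores $z_i$ for which ties have probability zero, and define
\[
g_i(u)=\frac1n\Big(u+\sum_{j\ne i}\ell\{z_j<z_i(u)\}\Big).
\]
Then $g\in\mathcal G$. If $z_i(u)>z_j(w)$, then
\[
ng_i(u)\ge\sum_{m\in N}\ell\{z_m<z_i(u)\}\ge\sum_{m\in N}\ell\{z_m\le z_j(w)\}\ge ng_j(w).
\]
So $z$ and $g$ select the same winner almost surely, and the reduced form of the score rule $z$ lies in $K$.

Let $Q$ be a nondecreasing reduced form, and apply the construction of the previous subsection to it. The function $a^\eps$ is the average over $\xi$ of the score rules with scores $c_i^\eps(t_i)+\xi_i$. By Fubini's theorem, ties have probability zero for almost every $\xi$. Thus $Q^{a^\eps}\in K$. The proof of Theorem \ref{general} shows that $r=0$ almost surely, so $Q^{a^\eps}=Q-r^\eps\to Q$ in $H$. Hence $Q\in K$. \qed

\subsection{Proofs of Theorems \ref{aff} and \ref{sub}}

Both converses use the following observation.

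\begin{lm}\label{two}
Let $(\sigma,\tau)$ have full support on $\{0,1\}^2$ and positive covariance. There is a function $\lambda:\{0,1\}^2\to[0,1]$ such that $\E[\lambda\mid\sigma]$ is strictly increasing and $\E[\lambda\mid\tau]$ is constant. No function with these two properties is nondecreasing in both variables.
\end{lm}

\begin{proof}
Take $\lambda=\frac12(1+\sigma-\E[\sigma\mid\tau])$. Then $\E[\lambda\mid\tau]=\frac12$ and $\operatorname{Cov}(\lambda,\sigma)=\frac12\E\operatorname{Var}(\sigma\mid\tau)>0$. If $\lambda'$ is nondecreasing in both variables, then
\[
\E[\lambda'(\sigma,1)\mid\tau=1]\ge\E[\lambda'(\sigma,0)\mid\tau=1]\ge\E[\lambda'(\sigma,0)\mid\tau=0].
\]
Suppose that $\E[\lambda'\mid\tau]$ is constant, so that both inequalities are equalities. By full support, the first shows that $\lambda'$ does not depend on $\tau$. By positive covariance, the second shows that it does not depend on $\sigma$. So $\E[\lambda'\mid\sigma]$ is constant.
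\end{proof}

\begin{proof}[Proof of Theorem \ref{aff}]
Conditioning on a product set preserves affiliation. Hence (i) implies (ii) and (iii) by Theorem \ref{fixed}.

Suppose that (i) fails. A real function on a finite product of chains is supermodular if it is supermodular in each pair of variables. Apply this to $\log\mu$. There are then two agents, say 1 and 2, a low type $l$ and a high type $m$ for each, and fixed types of the others, such that
\[
\mu(l,l)\mu(m,m)<\mu(l,m)\mu(m,l).
\]
Announce these four profiles, and from now on write $\mu$ for the conditional prior. The indicators $\sigma=\mathbf 1\{t_1=m\}$ and $\tau=\mathbf 1\{t_2=l\}$ have positive covariance.

To refute (ii), let $Q_1=\sigma$, $Q_2\equiv\mu_1(l)$, and $Q_j\equiv0$ for $j>2$. This is a nondecreasing interim allocation. A cutoff that excludes all types of some agent gives $D\le0$. The four remaining cutoffs $(l,l)$, $(l,m)$, $(m,l)$ and $(m,m)$ give the values
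\[
\mu(l,l)-\mu_1(l)\mu_2(l),\qquad0,\qquad-\mu_1(m)\mu_2(m),\qquad0 .
\]
None is positive, so $Q$ passes the cutoff tests. An outcome function with reduced form $Q$ must have $a_1=\sigma$ and $a_j=0$ for $j>2$ on the four profiles. Then $a_2=1-\sigma$, and $\E[a_2\mid t_2]$ is not constant. So $Q$ is not a reduced form.

To refute (iii), let $a=(\lambda,1-\lambda,0,\dots,0)$, with $\lambda$ from Lemma \ref{two}. Its reduced form is nondecreasing. An outcome function with the same reduced form equals $(\lambda',1-\lambda',0,\dots,0)$ on the four profiles, where $\lambda'$ has the same conditional expectations as $\lambda$. If it were DIC, $\lambda'$ would be nondecreasing in $\sigma$ and in $\tau$, contrary to Lemma \ref{two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sub}]
{\bf If.} This follows from Theorem \ref{general}.

{\bf Only if.} Suppose that the agents are not substitutes. After relabeling, $P$ has an edge $[p,p+d]$ with $d_1>0$ and $d_2>0$. Let $(t_1,t_2)\in\{0,1\}^2$ take each diagonal value with probability $1/3$ and each other value with probability $1/6$. Give every other agent a single type. This prior is affiliated.

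Take $\lambda$ from Lemma \ref{two}, with $(\sigma,\tau)=(t_1,t_2)$. The outcome function $a=p+\lambda d$ has a nondecreasing reduced form. Any $a'$ with the same reduced form has the same mean, which lies on the edge. Since the edge is a face of $P$, we have $a'=p+\lambda'd$ on the four profiles. Since $d_1,d_2>0$, the function $\lambda'$ has the same conditional expectations as $\lambda$, and DIC would make it nondecreasing in both variables. This contradicts Lemma \ref{two}.
\end{proof}

\subsection{Proof of Corollary \ref{families}}

Denote the parameter by $\theta$. In each family, $\theta=0$ is independence, and $\theta>0$ gives $C(\frac12,\frac12)>\frac14$, which violates \eqref{cut}. For the Gaussian and Clayton families, $\theta=-1$ gives $x_1+x_2=1$, and the outcome function $a(x)=(x_1,1-x_1)$ generates these beliefs. We turn to the remaining negative parameters.

\medskip
\noindent\emph{Gaussian.} In normal coordinates the logarithm of the density has cross derivative $\theta/(1-\theta^2)<0$, so Theorem \ref{cop}(b) applies.

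\medskip
\noindent\emph{Farlie--Gumbel--Morgenstern.} The density is $f(x,y)=1+\theta(1-2x)(1-2y)$. It is negatively affiliated because
\[
f(x,y)f(x',y')-f(x,y')f(x',y)=4\theta(x'-x)(y'-y).
\]

\medskip
\noindent\emph{Ali--Mikhail--Haq.} The copula is $\psi(\varphi(x)+\varphi(y))$, where $\psi(s)=(1-\theta)/(e^s-\theta)$ and $\varphi=\psi^{-1}$. Its density is $\psi''(\varphi(x)+\varphi(y))\varphi'(x)\varphi'(y)$. It is negatively affiliated because, for $s>0$,
\[
(\log\psi'')''(s)=\frac{\theta e^s}{(e^s+\theta)^2}+\frac{3\theta e^s}{(e^s-\theta)^2}<0 .
\]

\medskip
\noindent\emph{Clayton.} Put $k=-1/\theta>1$, so that $C(x_1,x_2)=\max\{x_1^{1/k}+x_2^{1/k}-1,0\}^k$. Let the types be $u_i=x_i^{1/k}$. Their density is $k(k-1)(u_1+u_2-1)^{k-2}$ on $\{u_1+u_2>1\}$. Draw Gamma variables $\gamma_1,\gamma_2$ with shape $k$ and scale one, independently of each other and of the types. Let the agent with the smaller value of $(1-u_i)\gamma_i$ win.

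Given $u_1$, the ratio $w=(1-u_2)/u_1$ has the Beta$(1,k-1)$ distribution. Hence $w\gamma_2$ is standard exponential and independent of $\gamma_1$. Agent 1's belief is therefore
\[
\Pr\big((1-u_1)\gamma_1<u_1w\gamma_2\mid u_1\big)=\E\big[e^{-\gamma_1(1-u_1)/u_1}\mid u_1\big]=u_1^k=x_1 .
\]
By symmetry, agent 2's belief is $x_2$. \qed

\end{document}
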